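# Headcount: The Cost of Independent Publishers in Blockchain Reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many smart contracts stall unless an outside *publisher* delivers a report. Such a contract wants many independent publishers at work, but few reports on chain. The Prrr protocol of Chen, Ke, Deng and Eyal pays any number of publishers using two on-chain reports, despite bribery. Its guarantee, however, leaves out the cost of generating reports. We show that once costs are counted, security and performance trade off again, and we determine the rate.

We study fair, bribery-proof protocols that make non-negative payments and read at most $C$ reports. Identities are free. Each publisher has a constant cost per report, known to her competitors but not to the contract, and at least $k$ of these costs are at most 1. For $2\le C\le k$, the least worst-case payout that keeps $k$ distinct publishers active in equilibrium lies between $\Omega(k+C\cdot1.79^{k/C})$ and $O(k\cdot 2^{k/C})$. For $C=2$ it is $(e/2)^k$, up to a factor of $O(k)$. The lower bound stays exponential in $k/C$ under any fixed cost advantage. The upper bounds come from *Headcount*, a protocol that assigns randomness to groups of reports. In each of its pure equilibria, at least $k$ publishers generate exactly one report each.

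## 1. Introduction

Rollups, bridges and lending markets all wait for *reports*, such as validity proofs or liquidation calls. *Publishers* generate the reports and *validators* place them in blocks. A contract served by one publisher fails when she does. A contract that records the reports of many publishers wastes block space.

Chen et al. [1] formalize this tension as the reporting problem. They prove that if the contract treats all reports alike and cannot record them all, bribery moves the entire reward to the validator. Their protocol, Prrr, escapes by giving each report a random value. It records two reports and leaves every publisher a positive expected revenue.

Positive revenue does not make a publisher participate, because reports are costly. With Prrr's logarithmic values, two publishers whose costs are less than half of everyone else's exclude all others in every pure equilibrium, however large the reward (§4.5). To survive outages, a contract needs $k$ *different* publishers who find it worthwhile to work. We ask what this costs when identities are free and the contract reads only $C$ reports.

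Earlier work (§2) suggests making the reward fall quickly as reports accumulate. A low-cost publisher then restrains herself and leaves room for others. But these designs observe total participation. In our model (§3), the contract sees only $C$ reports, selected by a validator who takes bribes.

We prove (§4) that under this restriction a reward can fall quickly only from a great height. If it falls fast enough at $k$ reports, it must be exponential in $k/C$ at some smaller number of reports. A validator and her accomplices can pretend that only this smaller number exists, so the contract has to pay the large amount in equilibrium too.

We then present Headcount (§5). Its randomness marks some groups of at most $C$ reports as *vetoes*, and a validator who finds a veto takes the prize. We tune the vetoes so that, from the $k$-th report on, each report at least halves the revenue per report. No publisher then wants a second report, however cheap it is (§6).

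Our results, for $2\le C\le k$ and non-negative payments, are as follows.

1. **A lower bound for all fair, bribery-proof protocols.** For some cost profile, every equilibrium that always has $k$ active publishers, pure or mixed, has expected payout $\Omega(k+C\cdot1.79^{k/C})$. For $C=2$ the bound is $\Omega((e/2)^k)$ (Theorem 1).
2. **A lower bound without fairness.** The payout is still exponential in $k/C$ if some publishers have zero marginal cost and publishers with equal costs use the same strategy (Theorem 2).
3. **A nearly matching protocol.** Headcount has at least $k$ active publishers in every pure equilibrium and pays $O(k\cdot2^{k/C})$, or $O(k(e/2)^k)$ when $C=2$. A variant with a polynomial-time validator pays $k\cdot2^{O(k/C)}$ (Theorem 3).

Thus, for fair, bribery-proof protocols, a budget polynomial in $k$ is attainable exactly when $C=\Omega(k/\log k)$.

## 2. Related Work

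We build on the model of Chen et al. [1]. From Prrr we take the ideas of assigning randomness before inclusion, hiding it from publishers, and paying the validator to exhibit a competing report. Headcount without vetoes is essentially Prrr with its polarized value function. The impossibility in [1] concerns symmetric rewards. Ours covers asymmetric rewards too, for a stronger notion of decentralization.

Arnosti and Weinberg [2] show that small cost differences concentrate mining when a fixed prize is shared proportionally. Observation 1 below is their effect in the reporting setting. HaPPY-Mine [3] attracts more miners with a reward that decreases in the total hash rate. TrueBit [4] halves each verifier's reward for every additional verifier. Mazorra and Della Penna [5] prove this halving rule optimal among prior-free Sybil-proof sharing rules, so paying 1 to each of $k$ players requires a pot of $2^{k-1}$. They also show that one can do better when players know their number.

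Shrinking rewards are therefore not our idea. All these mechanisms, however, observe total participation. We determine the cost of obtaining the same effect from $C$ reports and a bribable validator.

Bahrani et al. [6] procure proofs from a known set of equal-cost provers, some of them Byzantine, with payments that depend on all deliveries. Mouallem et al. [7] maximize the cost of suppressing an alert among a fixed set of staked nodes. We instead study open entry with unequal costs and a cap on included reports.

Our polynomial-time vetoes adapt the Telescope construction of Chaidos et al. [8], which proves possession of many items by revealing a few. We need a different property of it, namely the effect of a single extra item.

Our main lemma uses a random ordering, as in the satisfiability coding lemma of Paturi, Pudlák and Zane [9]. Its special case for one fixed family of forbidden sets is close to the Moon–Moser inequalities and their hypergraph extension by de Caen [10]. We need it for arbitrary stable statistics, a notion familiar from geometric sampling [11] and sample compression [12].

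## 3. The Independent Reporting Problem

We describe the participants (§3.1), the class of protocols (§3.2), and the game and goal (§3.3).

### 3.1 Participants

There are finitely many risk-neutral publishers. Publisher $j$ can generate any number of reports at cost $c_j>0$ each. That is, we take the rate limits of [1] to be non-binding. Publishers know one another's costs. The contract knows only that at least $k$ costs are at most 1, and it cannot tell whether two reports share an owner. Validators do not generate reports.

The timing is that of Prrr. Publishers generate and publish reports without knowing a random string $S$. The validator then sees $S$ and builds a block, and the contract verifies $S$ and pays. We treat the hash function keyed by $S$ as a random oracle and as part of $S$. We consider a single epoch.

### 3.2 Reporting Protocol

A *block* $B$ is a list of reports, possibly with an auxiliary string chosen by the validator. It is *available* from a set $X$ of published reports if all its reports lie in $X$. As in [1], the contract learns of a report only by reading it, so succinct proofs about absent reports are outside the model.

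Given $S$, the contract pays $v(B)\ge0$ to the validator and $r_x(B)\ge0$ to the owner of each report $x$ in $B$. Other reports earn nothing. We write $r_K(B)=\sum_{x\in K}r_x(B)$. The protocol prescribes an available block $b(X)$ for each $X$ and $S$. We suppress $S$ and assume that expected payments are finite.

**Definition 1 ($C$-efficiency).** The block $b(X)$ always contains at most $C$ reports.

**Definition 2 (Bribery-proofness).** For all $S$ and $X$, all $K\subseteq X$, and all blocks $B$ available from $X$,
$$v(b(X))+r_K(b(X))\ \ge\ v(B)+r_K(B).\tag{1}$$

For $K=\emptyset$, this says that the validator follows the protocol. In general it says that the owner of $K$ cannot profit by compensating the validator for switching to $B$. Prrr satisfies (1) [1, Lemma 3].

**Definition 3 (Fairness).** Reports are independent draws from one distribution, independent of $S$, whoever generates them. Each carries a fresh nonce, so they are distinct.

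Let $R(N)$ be the expected total revenue of the publishers when $N$ reports are published. In a fair protocol each report earns the *price* $P(N)=R(N)/N$ in expectation. This is the proportionality that [1] requires.

### 3.3 Game and Goal

In the *generation game*, publishers simultaneously choose how many reports $n_j$ to generate and publish. With $N=\sum_jn_j$, the utility of publisher $j$ is $n_j(P(N)-c_j)$. She is *active* if $n_j\ge1$. Mixed strategies have finite support.

**Definition 4 ($k$-decentralization).** A Nash equilibrium is *$k$-decentralized* if at least $k$ publishers are active in each of its outcomes.

We seek a protocol with a $k$-decentralized equilibrium for every cost profile. We minimize the contract's expected payout in that equilibrium, in the worst case over profiles. Throughout, $2\le C\le k$.

## 4. Impossibility under Bounded Inclusion

We show that excluded reports cannot affect payments (§4.1), and that this limits how fast revenue can fall (§4.2). The lower bounds follow (§4.3, §4.4). We then return to Prrr (§4.5).

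### 4.1 Stability

**Lemma 1.** *In a bribery-proof protocol, let $Y\subseteq X$. The total payment of $b(X)$ is at least that of $b(Y)$. If $Y$ contains the reports of $b(X)$, then the two blocks pay every report the same amount.*

*Proof.* The block $b(Y)$ is available from $X$, so (1) with $K=X$ gives the first claim.

For the second, each block is available from both sets, so (1) holds in both directions for every $K\subseteq Y$. Taking $K=\emptyset$ shows that the validator's payments are equal. Taking $K=\{x\}$ then shows the same for each $x\in Y$. Reports outside $Y$ are in neither block. ∎

We abstract this property. Let $\omega$ be a random environment, and let $X_0,X_1,\dots$ be i.i.d. *submissions* independent of $\omega$. For a finite index set $I$, let $\rho(I)\ge0$ be a function of $\omega$ and of the unordered collection $\{X_i:i\in I\}$.

**Definition 5 ($C$-stability).** The function $\rho$ is *$C$-stable* if every $I$ has a *basis* $T\subseteq I$, with $|T|\le C$, such that $\rho(I')=\rho(I)$ whenever $T\subseteq I'\subseteq I$. The basis may depend on $\omega$ and on the submissions.

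In a fair protocol, we take $\omega=S$, let submissions be single reports, and let $\rho$ be the publishers' total revenue. If the protocol is bribery-proof and $C$-efficient, then $\rho$ is $C$-stable by Lemma 1.

### 4.2 The Cost of a Steep Reward

Write $[N]=\{1,\dots,N\}$ and
$$R(N)=E[\rho([N])],\qquad R^*(N)=\max_{1\le m\le N}R(m),\qquad \gamma_N=\max\Big\{0,\,1-\frac{R(N+1)}{R(N)}\Big\},$$
with $\gamma_N=0$ if $R(N)=0$. Thus $\gamma_N$ is the fraction of revenue that one more submission destroys.

For $0\le\gamma\le\frac12$, define
$$L(\gamma)=-\int_0^1\ln(1-\gamma x^{C-1})\,dx=\sum_{l\ge1}\frac{\gamma^l}{l\,(l(C-1)+1)}.$$
Extend $L$ to $[\frac12,1]$ along its tangent at $\frac12$. Then $L$ is convex, $L(0)=0$, and $1/C\le L'\le2/C$. Moreover,
$$L(\tfrac12)\ge\frac1C\sum_{l\ge1}\frac{2^{-l}}{l^2}>\frac{\ln1.79}{C},\qquad\text{and}\qquad L(\tfrac12)=\ln\frac e2\ \text{ when }C=2.\tag{2}$$

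**Lemma 2.** *If $\rho$ is $C$-stable and $N\ge2C$, then*
$$R^*(N)\ \ge\ e^{-7}\,\frac CN\,R(N)\,\exp\big(NL(\gamma_N)\big).$$

The idea is to reveal the submissions in random order. A newcomer who changes $\rho$ needs only $C-1$ partners. So if newcomers often change $\rho$ at time $N$, they also often do so during the preceding $N/C$ steps. A payment is exponentially unlikely to survive all these steps, and hence the expected payment before them was exponentially larger.

*Proof.* Assume $R(N)>0$. Say that $X_0$ *changes* $I\subseteq[N]$ if $\rho(I\cup\{0\})\ne\rho(I)$. Let $u(I)$ be the probability of this event over $X_0$ alone. Since $\rho\ge0$, we have $R(N+1)\ge E[\rho([N])(1-u([N]))]$. Therefore
$$E[\rho([N])\,u([N])]\ \ge\ \gamma_NR(N).\tag{3}$$

Put $n=N-C$, and for $C\le j\le N$ let
$$\alpha_j=\binom jC\Big/\binom NC,\qquad w_j=\binom{j-C}{C-1}\Big/\binom n{C-1}.$$
Let $m\ge C$ be the least index with $\alpha_m\ge C/N$, and define
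$$\varphi(z)=-\sum_{j=m}^{N-1}\ln(1-zw_j).$$

**(i) An upper bound for each ordering.** For an ordering $\pi$ of $[N]$, let $I_j$ be its first $j$ indices. Define, with $0/0=0$,
$$Z_\pi=\rho(I_m)\prod_{j=m}^{N-1}\frac{\mathbf 1[\rho(I_{j+1})=\rho(I_j)]}{1-u(I_j)}.$$
Given $\omega$ and the submissions in $I_j$, the $j$-th indicator has mean $1-u(I_j)$. So the $j$-th factor is almost surely finite and has conditional mean at most 1. Integrating out the submissions from last to first gives $E[Z_\pi]\le R(m)$.

**(ii) A lower bound for a random ordering.** Fix $\omega$ and $X_1,\dots,X_N$. Take a basis $T$ of $[N]$ and enlarge it to size exactly $C$; it remains a basis. Choose $\pi$ uniformly, and condition on the event $T\subseteq I_m$, which has probability $\alpha_m$.

Under this conditioning, $\rho(I_j)=\rho([N])$ for all $j\ge m$, so all the indicators equal 1. Also, $I_j\setminus T$ is a uniform $(j-C)$-subset of the $n$ indices outside $T$.

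Consider a value of $X_0$ that changes $[N]$, and take a basis $T'$ of $[N]\cup\{0\}$. Then $0\in T'$, since otherwise $\rho([N])=\rho([N]\cup\{0\})$. The other members of $T'$ number at most $C-1$, so they all lie in $I_j$ with probability at least $w_j$. When they do,
$$\rho(I_j\cup\{0\})=\rho([N]\cup\{0\})\ne\rho([N])=\rho(I_j).$$
Averaging over $X_0$, the conditional mean of $u(I_j)$ is at least $w_j\,u([N])$.

Apply Jensen's inequality to $\exp$ and then to $z\mapsto-\ln(1-z)$. Removing the conditioning, we obtain
$$E_\pi[Z_\pi]\ \ge\ \alpha_m\,\rho([N])\,\exp\big(\varphi(u([N]))\big).$$
The function $\exp\circ\,\varphi$ is convex and nondecreasing. Take expectations and apply Jensen's inequality with weights $\rho([N])/R(N)$. Together with (3) and step (i), this gives
$$R(m)\ \ge\ \frac CN\,R(N)\,\exp(\varphi(\gamma_N)).\tag{4}$$

**(iii) Estimating $\varphi$.** Fix $l\ge1$ and let $d=l(C-1)$. For $i\le n$, the ratio $\max\{i-s,0\}/(n-s)$ is nonincreasing in $s$. Hence $w_j^l\ge\binom{j-C}{d}/\binom nd$ if $d\le n$, and so
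$$\sum_{j=C}^{N-1}w_j^l\ \ge\ \frac{n-d}{d+1}\ \ge\ \frac N{d+1}-2.$$
If $d>n$, the same bound holds because the middle term is negative.

The terms with $j<m$ contribute at most 2. There are none if $m=C$. Otherwise $w_{m-1}\le1$, and the minimality of $m$ gives
$$\sum_{j=C}^{m-2}w_j=\frac{n-C+1}{C}\cdot\frac{\binom{m-1-C}{C}}{\binom nC}\ \le\ \frac NC\,\alpha_{m-1}\ <\ 1.$$
Thus $\sum_{j=m}^{N-1}w_j^l\ge N/(l(C-1)+1)-4$ for every $l$.

Comparing power series, we obtain $\varphi(z)\ge NL(z)-4\ln2$ for $z\le\frac12$, and $\varphi'(\frac12)\ge NL'(\frac12)-8$. By convexity, $\varphi(z)\ge NL(z)-4\ln2-4\ge NL(z)-7$ on all of $[0,1]$. Substituting into (4) proves the lemma. ∎

### 4.3 Impossibility for Fair Protocols

For $0<\theta<1$, the *$\theta$-profile* has $k-1$ *cheap* publishers of cost $1-\theta$, and one or more publishers of cost 1.

**Theorem 1.** *Consider a fair, bribery-proof, $C$-efficient protocol. In every $k$-decentralized equilibrium of the $\theta$-profile, pure or mixed, the expected payout is at least*
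$$\max\Big\{k,\ e^{-9}\,C\exp\big(kL(\theta/2)\big)\Big\}.$$
*In particular, it is $\Omega(Ce^{\theta k/(2C)})$. For $\theta=1-1/k$ it is $\Omega(C\cdot1.79^{k/C})$, and $\Omega((e/2)^k)$ if $C=2$.*

A publisher of cost 1 stays only if the price is at least 1. At that price every cheap publisher would like to expand, and only a steep fall in the price can stop her. Lemma 2 gives the cost of this fall.

*Proof.* Let $N\ge k$ be the random number of reports in the equilibrium. By Lemma 1, the expected payout is at least $E[R^*(N)]$.

**(i) The price.** Strategies are independent, so the publishers who are sometimes inactive can all be inactive together. Hence at least $k$ publishers are always active, and one of them has cost 1. Each action in her support gives her non-negative expected utility, so $E[P(N)]\ge1$.

It follows that $E[R^*(N)]\ge E[NP(N)]\ge k$. If $k<2C$, this already proves the bound, since then $kL(\theta/2)\le2$. Assume from now on that $k\ge2C$.

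**(ii) The fall.** A cheap publisher $j$ does not gain by generating one more report:
$$E[(n_j+1)P(N+1)-n_jP(N)]\ \le\ 1-\theta\ \le\ (1-\theta)E[P(N)].$$
Equivalently, $E[(n_j+1)(P(N)-P(N+1))]\ge\theta E[P(N)]$.

By the definition of $\gamma_N$, we have $P(N)-P(N+1)\le(\gamma_N+1/N)P(N)$. Sum over the cheap publishers, for whom $\sum_j(n_j+1)\le N+k\le2N$. Writing $\hat E$ for expectation weighted by $P(N)/E[P(N)]$, we get
$$\hat E[(N+k)\gamma_N]\ \ge\ \theta(k-1)-2\ \ge\ \theta k-3.\tag{5}$$

**(iii) The payout.** Let $s=L'(\theta/2)\le2/C\le1$. For every $\gamma\in[0,1]$, we have both $L(\gamma)\ge L(\theta/2)+s(\gamma-\theta/2)$ and $L(\gamma)\ge\gamma/C\ge s\gamma/2$. Weight these by $k$ and $N-k$ and add:
$$NL(\gamma)\ \ge\ kL(\theta/2)+\frac s2\big((N+k)\gamma-\theta k\big).$$
Lemma 2, Jensen's inequality and (5) now give
$$E[R^*(N)]\ \ge\ e^{-7}C\,E[P(N)]\,\hat E\big[e^{NL(\gamma_N)}\big]\ \ge\ e^{-7}C\exp\big(kL(\theta/2)-\tfrac32\big).$$

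The special cases follow from $1/C\le L'\le2/C$ and (2). ∎

The bound on $E[R^*(N)]$ uses only fairness and $C$-stability. It therefore also applies with honest validators, or with settlement over many blocks, whenever publisher revenue is $C$-stable. There it bounds the sum that the contract must be able to pay. Bribery-proofness is what forces the contract to spend that sum.

### 4.4 Impossibility without Fairness

We now let publishers choose the contents of their reports, on which the protocol may discriminate. A submission is a finite set of reports, each with a fresh nonce. A strategy is a distribution over submissions.

**Theorem 2.** *Consider a bribery-proof, $C$-efficient protocol, fair or not, and an even $k\ge4C$. Suppose there are $k/2$ publishers of cost 0 and $k/2$ of cost 1. In every $k$-decentralized equilibrium in which publishers with equal costs use the same strategy, the expected payout is at least $e^{-9}C\cdot1.79^{k/(2C)}$.*

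A publisher with no marginal cost can imitate anyone. To deter her, one extra submission must halve the revenue of one of the two classes.

*Proof.* Let $f=k/2$. For each cost $c\in\{0,1\}$, let $p_c$ be the expected revenue of a submission of that class. Let $p_c'$ be its expected revenue when one more independent submission of the same class is added.

We claim that some class has $p_c\ge\frac12$ and $p'_c\le p_c/2$. Participation gives $p_1\ge1$, so the claim holds if $p_1'\le p_1/2$. Otherwise, a publisher of cost 0 can add a class-1 submission to her own and earn at least $p_1'>\frac12$. Hence $p_0>\frac12$. She can also send two independent class-0 submissions, so $2p_0'\le p_0$.

Fix such a class. Let $\omega$ consist of $S$ and the other class's submissions, and let $\rho$ be the revenue of the fixed class. A prescribed block meets at most $C$ submissions, so $\rho$ is $C$-stable by Lemma 1.

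We have $R(f)=fp_c$ and $R(f+1)=(f+1)p_c'$, so $\gamma_f\ge\frac12-\frac1{2f}$. By Lemmas 1 and 2, the expected payout is at least
$$R^*(f)\ \ge\ \tfrac12e^{-7}C\exp\big(fL(\tfrac12)-\tfrac12\big).$$
The theorem follows from (2). ∎

Some restriction on coordination is needed here. A contract could name $k$ seats, draw one at random, and pay $k$ to its occupant, or to a validator who shows two occupants. Then $k$ publishers who have agreed on a seating are in equilibrium. But so is a single publisher who fills every seat.

### 4.5 Limits of Personal Rewards

Prrr faces stronger limits than Theorem 1. Its analysis requires $R$ to be nondecreasing (Reward Monotonicity), and its logarithmic value function makes $R$ constant.

**Observation 1.** *Suppose a fair protocol has nondecreasing $R$. If two publishers have cost below $\frac12$ and the others have cost 1, then none of the others is active in any pure equilibrium.*

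*Proof.* Otherwise $P(N)\ge1$, and one of the two has $n\le(N-1)/2$ reports. Since $P(N+1)\ge\frac N{N+1}P(N)$, another report raises her revenue by at least $\frac{N-n}{N+1}P(N)\ge\frac12$. This exceeds her cost. ∎

Giving up monotonicity still leaves Prrr far from optimal.

**Observation 2.** *For Prrr with any distribution of i.i.d. report values, a pure $k$-decentralized equilibrium of the $\theta$-profile has expected payout at least $(1-\theta/2)^{-(k-1)}$. This tends to $2^{k-1}$ as $\theta\to1$.*

*Proof.* Prrr pays the winner the gap between the two highest values, using the minimum value $r_{\min}$ as the second when $N=1$. For a value distribution $F$, this gives $P(N)=\int_{r_{\min}}^\infty(1-F(t))F(t)^{N-1}dt$. By Cauchy–Schwarz, $P(N+1)/P(N)$ is nondecreasing in $N$.

Let $n$ be the smallest output of a cheap publisher, or 1 if that output is zero. Then $N-1\ge n(k-1)$ and $P(N)\ge1$. As she does not add a report, $P(N+1)/P(N)\le1-\theta/(n+1)$. Bernoulli's inequality now gives
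$$R(1)=P(1)\ \ge\ \Big(1-\frac\theta{n+1}\Big)^{-n(k-1)}\ \ge\ (1-\theta/2)^{-(k-1)}.$$
The expected payout is at least $R(1)$ by Lemma 1. ∎

## 5. Random Vetoes for Reporting

We give the intuition (§5.1) and the protocol (§5.2), state the condition it needs (§5.3), and meet this condition in three ways (§5.4).

### 5.1 Design Intuition

If each extra report halves the price, then two reports earn no more than one. Halving from the first report onward costs $2^{k-1}$. We want the halving to begin only near $k$.

The number of groups of $C$ reports grows like $N^C$. So if a small random fraction of the groups are vetoes, an extra report does little harm until $N$ is close to $k$. Paying the validator for a veto makes her look for one, and no publisher can afford to buy her silence.

### 5.2 The Headcount Protocol

The protocol has a pot $J$. The string $S$ marks each report as *lucky*, independently with probability $1/k$. Independently of luck, it also determines which blocks are *vetoes*. Each veto has at most $C$ reports.

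**Report publication.** Publishers publish their reports and offer no bribes.

**Report inclusion.** The validator takes the first option that is available:

1. a veto, or two distinct lucky reports;
2. a single lucky report;
3. any single report.

**Report processing.** A nonempty block pays the validator a fee of 1. A block of the first kind also pays her $J$. A block of the second kind pays $J$ to the owner of its report. There are no other payments.

If the block is empty, the pot is withdrawn, and a later validator can earn only the fee. Skipping a step therefore brings publishers nothing.

Headcount is fair and $C$-efficient. It includes a report at once whenever one is published, and it never pays more than $J+1$.

### 5.3 Condition for Decentralization

Let $\nu(N)$ be the probability that no veto is available from $N$ reports. It is nonincreasing in $N$.

**Property 1 (Halving).** $\nu(k)>0$, and $\nu(N+1)\le\nu(N)/2$ for all $N\ge k-1$.

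We set $J=ek/\nu(k)$. A report is paid exactly when it is the only lucky one and no veto is available, so
$$P(N)=e\,(1-1/k)^{N-1}\,\nu(N)/\nu(k).$$
Since $(1-1/k)^{k-1}>1/e$, Property 1 gives
$$P(N)>1\ \text{ for }N\le k,\qquad P(N+1)\le P(N)/2\ \text{ for }N\ge k-1.\tag{6}$$
The second inequality is strict whenever $P(N)>0$.

### 5.4 Veto Instantiation

**Set vetoes.** Each set of $C$ distinct reports is a veto independently with probability $1-2^{-1/D}$, where $D=\binom{k-1}{C-1}$.

**Birthday vetoes ($C=2$).** Each report gets one of $2(k-1)$ colors, uniformly and independently. Two reports of the same color form a veto.

**Chain vetoes.** Following [8], a *chain* is a sequence $(a,x_1,\dots,x_C)$. Here $a\in[2k]$, and the $x_i$ are reports, not necessarily distinct. Each prefix $(a,x_1,\dots,x_i)$ with $i\ge1$ is *open* independently with probability $1/k$. A chain is a veto if all $C$ of its prefixes are open.

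**Lemma 3.** *All three constructions satisfy Property 1, with the following pots and expected numbers of hashes to search $N$ reports for a veto.*

| Vetoes | Pot $J$ at most | Hashes at most |
|---|---|---|
| Sets | $ek\cdot2^{k/C}$ | $\binom NC$ |
| Birthday | $4k\,(e/2)^k$ | $N$ |
| Chains | $ek\cdot e^{8k/C}$ | $2kCN$ |

*Proof.* **(i) Sets.** Here $\nu(N)=2^{-\binom NC/D}$. Thus $\nu(N+1)/\nu(N)=2^{-\binom N{C-1}/D}\le\frac12$ for $N\ge k-1$, and $\nu(k)=2^{-k/C}$. The validator hashes each set once.

**(ii) Birthday.** Here $\nu(N+1)=\nu(N)\max\{0,1-\frac N{2(k-1)}\}$, which gives the halving. The last factor of $\nu(k)$ is $\frac12$. Comparing the other factors with an integral,
$$\nu(k)\ \ge\ \tfrac12\exp\Big((k-1)\int_0^1\ln(1-x/2)\,dx\Big)=\tfrac12(2/e)^{k-1}.$$
The validator hashes each report once.

**(iii) Chains.** The prefixes form $2k$ independent $N$-ary trees. Let $q_i$ be the probability that a node has an open path of length $i$ below it. Then
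$$q_0=1,\qquad q_{i+1}=1-(1-q_i/k)^N,\qquad \nu(N)=(1-q_C)^{2k}.$$

*Halving.* Treat $N\ge k-1$ as a real variable, and put $y_i=-\ln(1-q_i)$ for $i\ge1$. Then $y_{i+1}=-N\ln(1-q_i/k)$. Differentiating in $N$ gives $y_1'\ge1/k$ and
$$y_{i+1}'=-\ln\Big(1-\frac{q_i}k\Big)+\frac Nk\cdot\frac{(1-q_i)y_i'}{1-q_i/k}\ \ge\ \frac{q_i}k+\Big(1-\frac1k\Big)(1-q_i)\,y_i'.$$
By induction, $y_i'\ge(1-1/k)^{i-1}/k$. Since $C\le k$, we get $y_C'\ge1/(ek)$. Hence $\ln\nu(N)-\ln\nu(N+1)\ge2/e>\ln2$.

*Pot.* At $N=k$, we have $(1-q_i/k)^k\ge(1-q_i/2)^2$, so $q_{i+1}\le q_i-q_i^2/4$. Therefore $1/q_{i+1}\ge1/q_i+\frac14$, and $q_C\le4/(C+4)$. This gives $\nu(k)\ge(1+4/C)^{-2k}\ge e^{-8k/C}$.

*Search.* The validator searches depth-first and stops at the first veto. She spends at most $N$ hashes on each node that she enters at depths $0,\dots,C-1$. If $N\le k$, the expected number of reachable nodes at each depth is at most $2k$.

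If $N>k$, then $q_{i+1}\ge1-e^{-q_i}\ge q_i/(1+q_i)$, so $q_i\ge1/(i+1)$. Each node she enters then leads to a veto with probability at least $1/(C+1)$, independently of her earlier search. So she enters at most $C+1\le2k$ nodes per depth in expectation. ∎

For example, with $k=20$ and $C=10$, set vetoes need a pot below 220. The bound of Observation 2 for Prrr approaches $2^{19}$.

## 6. Incentive Compatibility of Headcount

We first treat the validator (§6.1), then the generation game (§6.2), and finally other deviations (§6.3).

### 6.1 Best Response

**Lemma 4.** *Headcount is bribery-proof.*

*Proof.* If a veto or two lucky reports are available, the prescribed block pays the validator $J+1$. No block pays more than that in total, so (1) holds.

Otherwise, every available block pays the validator at most 1. It pays at most $J$ to the unique lucky report, if there is one, and nothing to any other report. The prescribed block attains all these bounds at once. ∎

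### 6.2 Headcount Equilibrium

**Theorem 3.** *Suppose the vetoes satisfy Property 1, all costs are positive, and at least $k$ costs are at most 1. Then the generation game of Headcount has a pure equilibrium. In every pure equilibrium, at least $k$ publishers are active and each of them generates exactly one report. The payout is at most $J+1$.*

With fewer than $k$ reports, an outsider enters. With $k$ or more, anyone who holds two reports drops one.

*Proof.* **(i) Every pure equilibrium.** Suppose $N<k$. Then some publisher of cost at most 1 is inactive. By (6), one report would earn her $P(N+1)>1$. Hence $N\ge k$.

Suppose a publisher generates $a\ge2$ reports. By (6), dropping one leaves her a revenue of
$$(a-1)P(N-1)\ \ge\ 2(a-1)P(N)\ \ge\ aP(N),$$
and it saves her a positive cost. So no publisher generates more than one report, and $N\ge k$ publishers are active.

**(ii) Existence.** Order the costs as $c_1\le c_2\le\cdots$. Let $n$ be the largest index with $c_n\le P(n)$. Since $c_k\le1<P(k)$, we have $n\ge k$. Let the first $n$ publishers generate one report each.

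Each of them has non-negative utility. Switching to $a\ge2$ reports earns her $aP(n-1+a)\le a2^{1-a}P(n)\le P(n)$, at a higher cost. An inactive publisher $j$ who enters faces a price of at most $P(n+1)<c_{n+1}\le c_j$. No deviation is profitable. ∎

Theorems 1 and 3, with Lemmas 3 and 4, give the trade-off.

**Corollary 1.** *Among fair, bribery-proof, $C$-efficient protocols, the optimal worst-case expected payout for $k$-decentralization is*
$$\Omega\big(k+C\cdot1.79^{k/C}\big)\qquad\text{and}\qquad O\big(k\cdot2^{k/C}\big).$$
*For $C=2$ it is $\Omega((e/2)^k)$ and $O(k(e/2)^k)$. It is polynomial in $k$ exactly when $C=\Omega(k/\log k)$, and linear in $k$ exactly when $C=\Omega(k)$.*

### 6.3 Equilibrium Robustness

**Stockpiling.** An incumbent might generate many reports in advance and threaten to publish them all. The threat is not credible.

**Observation 3.** *Use set or chain vetoes, and suppose at least $k$ publishers hold reports, in any quantities and at sunk cost. After two rounds of removing strictly dominated strategies, each of them publishes exactly one report.*

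*Proof.* All prices are positive, so publishing one report strictly dominates publishing none. Each publisher then faces $M\ge k-1$ other reports. By the strict form of (6), $aP(M+a)<P(M+1)$ for every $a\ge2$. ∎

**Publisher and validator collusion.** Suppose the validator reveals $S$ to some publishers after generation. Withholding reports only shrinks the set of available blocks. By (1), the coalition cannot raise its joint revenue.

**Publisher collusion.** Publishers who merge can gain by publishing fewer reports. Prrr rules this out through Reward Monotonicity, which by Observation 1 can leave only two active publishers. Under Headcount, the merged publishers act as one. Theorem 3 applies to the new population, provided that $k$ separate publishers of cost at most 1 remain.

## 7. Conclusion

Random rewards let a contract pay many publishers through few on-chain reports. Keeping those publishers distinct has a further cost. For fair, bribery-proof protocols this cost is exponential in $k/C$. Headcount attains the optimal exponent for $C=2$, and comes within a factor of 1.2 of it for every $C$.

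We leave open the exact base for $C\ge3$, and whether a comparable budget can make all mixed equilibria decentralized. The lower bounds assume non-negative payments, a single epoch, a worst-case cap on included reports, and no succinct proofs about absent reports. Relaxing any of these is a possible route to a cheaper design.
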